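# The size of linear programs for the p-median problem with mutual communication on a tree

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Kolen's formula for locating p communicating facilities on a tree with n vertices gives a linear program with about $np^2$ inequalities. We determine how far this number can be reduced when the constraints may depend on the tree and its edge lengths, but not on the weights. For the worst tree it is $\Theta(np+p^2\log n)$, even if a fixed approximation ratio below 2 is allowed.

We also prove a lower bound for any fixed network and any ratio ρ. As $p\to\infty$, the number of inequalities per pair of new facilities is at least the smallest dimension of a normed space in which the network embeds with distortion ρ. This is tight up to a constant factor for exact programs on every tree, and for every ratio on stars with unit lengths.

KEY WORDS & PHRASES: *multifacility location, tree, extended formulation, lower bound, metric embedding.*

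## 1. INTRODUCTION

Consider a connected network with vertex set $V=\{v_1,\dots,v_n\}$, $n\ge2$, positive edge lengths and shortest-path distance d. Each vertex carries an existing facility, and $P=\{1,\dots,p\}$ indexes the new facilities. Given nonnegative weights, the p-median problem with mutual communication asks for a *placement* $x\in V^P$ minimizing

$$C(x)=\sum_{i,j}\alpha_{ij}\,d(v_i,x_j)+\sum_{j<k}\beta_{jk}\,d(x_j,x_k).$$

We write OPT for the minimum. It does not decrease if points inside edges are admitted as locations (see [9]). The problem is also known as minimum 0-extension [8].

For a tree, KOLEN [9] proved that OPT is the sum, over the edges, of the length of the edge times the least possible traffic across it. Each least traffic is a minimum cut (PICARD & RATLIFF [13]), and so is the value of a linear program with $p(p+1)$ inequalities. Together these form one program with $(n-1)p(p+1)$ inequalities. On a path, $O(np+p^2)$ inequalities suffice [2]. We ask how many are needed on a tree.

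We use the standard model [1,3,15]. Fix the network, p and a ratio $\rho\ge1$. A *ρ-formulation* consists of a polyhedron, a point of it for each placement, and an affine objective for each choice of weights. The objective must equal $C(x)$ at the point belonging to x, and must be at least OPT/ρ on the whole polyhedron. Variables and equations are free of charge. Let $\mathrm{size}_\rho(p)$ be the least number of inequalities in a ρ-formulation.

An embedding of V in a normed space has *distortion* ρ if

$$d(v,v')/\rho\le\|\psi(v)-\psi(v')\|\le d(v,v')\qquad(v,v'\in V),$$

where $\psi(v)$ is the image of v. Let $\dim_\rho$ be the least dimension in which this is possible. Our results are as follows.

* For fixed $\rho<2$, the maximum of $\mathrm{size}_\rho(p)$ over trees with $n\ge3$ vertices is $\Theta(np+p^2\log n)$, for all n and p.
* For every fixed network and every ρ, $\mathrm{size}_\rho(p)\ge(1-o(1))\binom p2\dim_\rho$ as $p\to\infty$.
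* As $p\to\infty$, the number of inequalities needed per pair of new facilities is $\Theta(\log L)$ for $\rho=1$ on every tree with L tips. On the unit star with L tips it is $\Theta(1+\log L/\log(1+\rho))$ for every ρ.

Programs of polynomial size for tree location problems were given by ERKUT, FRANCIS, LOWE & TAMIR [5]. TAMIR [14] and FELZENSZWALB, PAP, TARDOS & ZABIH [6] obtained faster algorithms by splitting the tree in a balanced way. Our upper bound combines two known facts: the separation conditions of FRANCIS, LOWE & RATLIFF [7] and the tree embedding of LINIAL, LONDON & RABINOVICH [10].

The lower bounds are the main contribution. We know of no earlier one for trees beyond a count of dimensions, which gives $\Omega(np+p^2)$. The difficulty is that one inequality may serve many pairs of facilities. Sizes of formulations need not add up even for Cartesian products (LIU [11]). We use the factorization of YANNAKAKIS [15]. From CHAN, LEE, RAGHAVENDRA & STEURER [3] we take the idea of planting an instance on random variables and controlling the slack functions by entropy.

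Section 2 states the lower bounds, and Sections 3 and 4 prove them. Section 5 gives the matching program.

## 2. BOUNDING THE SIZE OF A FORMULATION

We begin with the count of dimensions. Take a ρ-formulation with $R-1$ inequalities. Let $q_r(x)\ge0$ be the slack of inequality r at the point belonging to x, and let $q_R=1$. By Farkas' lemma, for each choice of weights there are multipliers $\lambda_r\ge0$ with

$$C(x)-\mathrm{OPT}/\rho=\sum_{r=1}^R\lambda_rq_r(x)\qquad(x\in V^P).\tag{2.1}$$

Thus the span of the $q_r$ contains every cost function.

On a tree, the difference of the distances from $x_j$ to the two ends of an edge tells on which side $x_j$ lies. These differences and the constants span all functions of $x_j$. The functions $d(x_j,x_k)$ are independent modulo functions of single facilities, as we see by restricting to the two ends of one edge. Hence on a tree

$$\mathrm{size}_\rho(p)\ge(n-1)p+\tbinom p2.\tag{2.2}$$

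The next two theorems go beyond this count.

THEOREM 1. *For $1\le\rho<2$ there is a constant $c_\rho>0$ such that, on the star with $n\ge3$ vertices and unit lengths, $\mathrm{size}_\rho(p)\ge c_\rho(np+p^2\log n)$ for all p.*

THEOREM 2. *For every network and every $\rho\ge1$,*

$$\liminf_{p\to\infty}\ \mathrm{size}_\rho(p)\Big/\binom p2\ \ge\ \dim_\rho .$$

We need three elementary lemmas. The first is the volume argument of [4,12], and the second is a standard inequality of Shearer type.

LEMMA 1. *If m points of $\mathbb R^D$ have all mutual distances in $[\gamma,\theta\gamma]$ for some seminorm and some $\gamma>0$, then $m\le(1+\theta)^D$.*

PROOF. Let K be their convex hull and let $0<\tau<1/(1+\theta)$. The sets $(1-\tau)y+\tau K$, for y among the m points, lie in K. They are disjoint because $(1-\tau)\gamma>\tau\theta\gamma$. Comparing volumes in the affine hull of K gives $m\tau^D\le1$. Q.E.D.

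LEMMA 2. *Let u have independent uniform coordinates in a finite alphabet, and let Y be a function of u with at most $\exp(H)$ values. Let Z be a random set of coordinates, independent of u, which contains each coordinate with probability at most γ. Then the expected total variation distance between the law of Y and its law given $(Z,u_Z)$ is at most $\sqrt{\gamma H}$.*

PROOF. For fixed Z, the chain rule and the independence of the coordinates bound the mutual information:

$$I(Y;u_Z)\le\sum_{j\in Z}I(Y;u_j\mid u_1,\dots,u_{j-1}).$$

The expectation of the right-hand side is at most $\gamma I(Y;u)\le\gamma H$. Now apply the inequalities of Pinsker and Jensen. Q.E.D.

A word u indexed by P *splits* the pair $\{j,k\}$ if $u_j\ne u_k$. We regard a graph on P as a set of pairs.

LEMMA 3. *For any graph Γ on P and a uniform $\pi\in\{0,1\}^P$,*

$$\sum_{e\in\Gamma}\Pr(\pi\text{ splits all pairs of }\Gamma\mid\pi\text{ splits }e)\le1.$$

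PROOF. We may assume that Γ is nonempty and that some word splits all its pairs. Let the incidence vectors of the pairs span a space of dimension m over GF(2). A linear functional equals 1 on all of them, so $|\Gamma|\le2^{m-1}$. Each conditional probability is $2^{1-m}$. Q.E.D.

By symmetry, the conditional probabilities stay the same if we prescribe which member of e receives the letter 0.

## 3. SPLITTING A DUAL SOLUTION ALONG A CHAIN

We apply (2.1) to a long random chain of facilities between two vertices. We shall divide almost all of the right-hand side among the links of the chain, and show that the share of a link behaves like a reduced cost.

In this section p is large, all implied constants are absolute, and

$$N=\lfloor p^{1/700}\rfloor,\qquad s=N^{40},\qquad t=5s,\qquad\delta=N^{-13}.$$

In particular $\ln p\le N$. We assume that $R\le Np^2$ and that V has diameter at most N. Fix an alphabet Σ of size g, with $2\le g\le N$, and a nonempty set $\mathcal C$ of at most N maps $c:\Sigma\to V$. A word $u\in\Sigma^P$ and a map c determine the placement $c\circ u$. Unless stated otherwise, u is uniformly distributed.

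**The slack functions.** Put $q_r^c(u)=q_r(c\circ u)$ and treat each r as follows.

1. Discard r if all these values are zero. Otherwise scale them so that their maximum over c and u is 1, and scale the multipliers inversely.
2. Round the values down to multiples of $p^{-3}$.
3. Discard r if now $\mu_r=\sum_c\mathbb E\,q_r^c<p^{-3}$.

For each remaining r, $Q_r=\sum_cq_r^c/\mu_r$ is a probability density bounded by $p^4$. Its relative entropy is therefore at most 4N. For a pair e put

$$w_r(e)=\mathbb E[Q_r\mid e\text{ unsplit}].$$

Under the density $Q_r$, the pair e is unsplit with probability $w_r(e)/g$. For every $\theta>0$,

$$\text{the pairs with }|w_r(e)-1|\ge\theta\text{ cover at most }4N^3/\theta^2\text{ facilities.}\tag{3.1}$$

To see this, take a spanning forest of these pairs. Under the uniform law its pairs are unsplit independently, each with probability $1/g$. By superadditivity of relative entropy and Pinsker's inequality, each contributes at least $2(\theta/g)^2$ to the relative entropy of $Q_r$. So the forest has at most $2N^3/\theta^2$ pairs.

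**The graphs.** Let $\Gamma_r=\{e:w_r(e)\le\delta\}$. By (3.1) it covers $O(N^3)$ facilities. Let $B(e)$ be the set of facilities covered by those $\Gamma_r$ which contain e. For a uniformly random pair e we have $\mathbb E|B(e)|=O(N^{10})$.

Call a facility *popular* if it lies in $B(e)$ with probability greater than $p^{-1/2}$. There are $O(N^{10}\sqrt p)$ popular facilities. Delete from every $\Gamma_r$ the pairs containing one, and from now on use the reduced graphs, also in $B(e)$. Then

$$|\Gamma_r|=O(N^6),\qquad\mathbb E\,|\{r:e\in\Gamma_r\}|=O(N^7),\qquad\Pr(j\in B(e))\le p^{-1/2}\quad(j\in P).\tag{3.2}$$

Let $Y_e(u)$ be the list of all $q_r^c(u)$ with $e\in\Gamma_r$ and $c\in\mathcal C$. Because of the rounding, it takes at most $\exp(H_e)$ values, where $\mathbb E H_e=O(N^9)$.

**The chain.** Let $J=(j_0,\dots,j_t)$ be a uniformly random sequence of distinct facilities, independent of u. Its *links* are $e_i=\{j_{i-1},j_i\}$. For $a,b\in V$, give weight 1 to the links, to $(a,j_0)$ and to $(b,j_t)$, and weight 0 to everything else. Then $\mathrm{OPT}=d(a,b)$. At $x=c\circ u$ the left-hand side of (2.1) is

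$$S^c(u)=d(a,x_{j_0})+\sum_{i=1}^td(x_{j_{i-1}},x_{j_i})+d(x_{j_t},b)-d(a,b)/\rho\ \le\ (t+2)N.$$

The multipliers $\lambda_r=\lambda_r^{ab}$ depend on J, but not on c or u. By step 1 they are at most $(t+2)N$. Accounting for steps 2 and 3, we have for every J

$$G^c:=S^c-\sum_r\lambda_rq_r^c\ge0,\qquad\mathbb E_uG^c=O(tN^2/p),\qquad\sum_r\lambda_r\mu_r=O(tN^2).\tag{3.3}$$

Call a pair *heavy* for r if $|w_r(e)-1|\ge t^{-2}$. All pairs of $\Gamma_r$ are heavy. Call J *good* if it contains no popular facility and no r has two heavy links. Two links cover at least three facilities, so by (3.1) the probability that J is not good is at most

$$O(tN^{10}p^{-1/2})+R\big((t+1)\,4N^3t^4/p\big)^3=O(N^{-90}).$$

If J is not good, replace all its multipliers by zero. For given a, b and c, define the *share* of link i as

$$f_i(u)=\sum_{r:\,e_i\in\Gamma_r}\lambda_rq_r^c(u)\quad\text{if u splits }e_i,\qquad f_i(u)=0\quad\text{otherwise.}$$

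No r contributes to two shares, so $\sum_if_i\le S^c$. In the next three lemmas a, b and c are fixed.

LEMMA 4. $\mathbb E_{J,u}\big[S^c-\sum_if_i\big]=O(N^{15})$.

PROOF. Chains that are not good contribute $O(tN\cdot N^{-90})=O(1)$. Fix a good J and consider the linear functional

$$\Lambda(G)=\mathbb EG+\sum_{i=1}^t\big(\mathbb E[G\mid e_i\text{ unsplit}]-\mathbb EG\big).$$

Conditioning on $e_i$ being unsplit removes the term of link i from $S^c$ and preserves the means of the other terms. Hence $\Lambda(S^c)\le2N$. Also $\Lambda(G^c)\ge-t\,\mathbb EG^c$. Summing over $\mathcal C$ gives

$$\sum_r\lambda_r\mu_r\Lambda(Q_r)\le O(N^2).$$

Put $m_r=w_r(e_i)$ if r has a heavy link $e_i$, and $m_r=1$ if it has none. Then $\Lambda(Q_r)\ge m_r-1/t$, so (3.3) yields $\sum_r\lambda_r\mu_rm_r=O(N^2)$.

Now consider the part of $\lambda_rq_r^c$ which belongs to no share. If $\Gamma_r$ contains a link, its mean is at most $\lambda_r\mu_rm_r/g$. Otherwise $m_r>\delta$, and its mean is at most $\lambda_r\mu_r\le\lambda_r\mu_rm_r/\delta$. Summing over r and adding $\mathbb EG^c$ gives $O(N^2/\delta)$. Q.E.D.

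LEMMA 5. *Let I be a set of links, and let $\sigma,\sigma'\in\Sigma^{t+1}$ agree at both ends of every link in I. The laws of $(f_i)_{i\in I}$ given $u_J=\sigma$ and given $u_J=\sigma'$ have total variation distance $O(N^{-200})$.*

PROOF. Under either condition J remains uniform. Suppose first that σ and σ′ differ only in position m. Fix the other entries of J and their letters. Then $Y=(Y_{e_i})_{i\in I}$ is a function of the remaining $p-t$ letters. This function does not depend on the choice of $j_m$, which is uniform among the remaining facilities.

Apply Lemma 2 with $Z=\{j_m\}$. Prescribing the letter of $j_m$, instead of averaging over it, loses a factor of at most g. On average over J, the two laws of Y therefore have distance $O(N\sqrt{tN^9/p})$. The shares in I are the same function of J and Y in both cases.

In general we change at most $t+1$ positions, one at a time. The total distance is $O(N^{66}p^{-1/2})$. Q.E.D.

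Divide the chain into s *blocks*, where block h consists of $j_{5h},\dots,j_{5h+5}$ and the five links between them $(0\le h<s)$. Choose h uniformly at random. Let $e,e',e''$ be the first, third and fifth links of the chosen block, and let $f,f',f''$ be their shares. These are three disjoint pairs, each uniformly distributed.

LEMMA 6. *With expectations over J, h and u, the following hold.*

(a) *If z and z′ are the locations of the two ends of e, in chain order, then*

$$\mathbb E\big(f-[d(a,z)+d(z,z')+d(z',b)-d(a,b)/\rho]\big)^+=O(N^{-5}).$$

*The same holds for e′ and f′.*

(b) *Let $v,v',v''\in\Sigma$, and let Π be the perimeter of the triangle $c(v),c(v'),c(v'')$. Then*

$$\mathbb E\big[\,|f+f'+f''-\Pi|\cdot\mathbf 1\{\text{the block reads }(v,v',v',v'',v'',v)\}\big]=O(N^{-5}).$$

(c) $\mathbb E\sum_{r:\,e\in\Gamma_r}\lambda_r\mu_r=O(N^2)$.

PROOF. (a) If the letters are constant on either side of the link, the bracket equals $S^c$, which bounds the share. Lemma 5 transfers this to every other pattern, with error $O(tN\cdot N^{-200})$.

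(b) The claim is trivial if $v=v'=v''$. Otherwise call a block *on* if it reads as stated, and *off* if all six letters are v. For each block h let $X_h$ be the sum of its five shares minus the sum of the five corresponding distances. Then $X_h=0$ for a block that is off. By Lemma 4,

$$\mathbb E\Big|\sum_hX_h\Big|=O(N^{15}).$$

For a uniform pattern σ, let W be the set of blocks that are on or off, and let U be the set of those that are off. Let $\sigma^+$ result from switching all of W on. This changes only interior letters of blocks in U. Given $\sigma^+$, the set U is a uniform subset of W. Lemma 5, applied to the links of the blocks outside U, gives

$$\mathbb E_\sigma\,\mathbb E\Big[\,\Big|\sum_{h\notin U}X_h\Big|\ \Big|\ u_J=\sigma^+\Big]=O(N^{15}).$$

For fixed $\sigma^+$, J and u, the inner sum is a constant plus $\frac12\sum_{h\in W}\pm X_h$, with independent uniform signs. By symmetry and Khintchine's inequality, its mean absolute value is at least a constant times

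$$\Big(\sum_{h\in W}X_h^2\Big)^{1/2}\ \ge\ s^{-1/2}\sum_{h\in W}|X_h|.$$

Apply Lemma 5 again, to one block at a time, to return from $\sigma^+$ to σ. We obtain $\mathbb E\sum_{h\text{ on}}|X_h|=O(N^{15}\sqrt s)$. Division by s proves (b).

(c) This follows from (3.3), since each r is counted for at most one block. Q.E.D.

Call the chosen block *clear* if its last four facilities lie outside $B(e)$. By (3.2) this has probability $1-O(p^{-1/2})$.

## 4. PROVING THE LOWER BOUNDS

In both proofs we confine the facilities near e to two locations. By Lemma 3, on average at most $R/\binom p2$ terms of f then survive. Their values are the coordinates of an embedding.

PROOF OF THEOREM 1. By (2.2) we may assume that $p\ge\sqrt n$ and that p is large in terms of ρ. Choose a set A of $\min(n-1,N)$ tips, so that $\log|A|=\Omega(\log n)$. If $R>Np^2$ we are done. Otherwise apply Section 3 with $\Sigma=\{0,1\}$ and with one map for each tip $c\in A$, which sends 0 to the centre and 1 to c. Put $\eta=2-2/\rho<1$.

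Condition on the chosen block reading $(0,1,1,0,0,0)$. This event has probability 1/64 and is independent of J and h. Let K be the set of r such that $e\in\Gamma_r$ and u splits all pairs of $\Gamma_r$. For a clear block the letters on $B(e)\setminus e$ are uniform, so Lemma 3 gives

$$\mathbb E\big[\,|K|\cdot\mathbf 1\{\text{clear}\}\big]\le R\Big/\binom p2.\tag{4.1}$$

Under $Q_r$, some pair of $\Gamma_r$ is unsplit with probability $O(N^6\delta)$. By Lemma 6(c), the terms of f with $r\notin K$ therefore have total mean $O(N^{-5})$.

Apply Markov's inequality to this error and to those in Lemma 6(a,b). With probability $1-O(1/N)$, all of the following hold within $1/N$, for all $a,b,c\in A$ with $a\ne b$:

* f equals the sum of its terms with $r\in K$;
* $f+f'=2$;
* $f\le\eta$ if $c=b$, and $f'\le\eta$ if $c=a$.

Put $y(c)=(q_r^c(u))_{r\in K}$ and restrict the multipliers to K. Then

$$0\le\lambda^{ab}\cdot y(c)\le2+1/N,\qquad\lambda^{ab}\cdot(y(a)-y(b))\ge2-2\eta-4/N.$$

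In the seminorm $\max_{a\ne b}|\lambda^{ab}\cdot y|$, the points $y(c)$ have mutual distances between $1-\eta$ and 3. By Lemma 1,

$$|K|\ge\frac{\log|A|}{\log(1+3/(1-\eta))}.$$

With probability at least 1/2 this holds and the block is clear. Now (4.1) and (2.2) give the theorem. Q.E.D.

For larger ρ we use all vertices as letters, and impose two locations only on a bounded neighbourhood of e.

PROOF OF THEOREM 2. The map $v\mapsto(d(v,v_i))_i$ into the maximum norm shows that $\dim_\rho\le n$. So we may assume $R\le np^2$. Apply Section 3 with $\Sigma=V$ and with the identity as the only map. Fix $v_0\in V$ and integers $m_0\ge8$ and M. In this proof implied constants depend only on the network and ρ, and $o(1)$ refers to $p\to\infty$ with $m_0$ and M fixed.

*Step 1: local conditioning.* A graph with m pairs contains a star or a matching with at least $\sqrt{m/2}$ pairs, since a maximal matching meets every pair. Choose a pair in such a subgraph, give it the label m, and call the subgraph its *witness*. Delete the pair and repeat. In this way we label every $\Gamma_r$. The pairs with labels at most $m_0$ form the *core* of $\Gamma_r$.

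Let $B_0(e)$ consist of the two ends of e and the facilities covered by the cores containing e. Its expected size is $O(m_0^2)$. Call $(J,h)$ *regular* if the block is clear and $|B_0(e)|\le M$. This has probability $1-O(m_0^2/M)-o(1)$.

Choose $\pi:B_0(e)\to\{0,1\}$ uniformly, subject to the value 0 at the first end of e and 1 at the second. Let K be the set of r whose core contains e and is completely split by π. By Lemma 3,

$$\mathbb E|K|\le R\Big/\binom p2.\tag{4.2}$$

For regular $(J,h)$ and $v,v'\in V$, let $\mathbb E_{vv'}$ be the mean over u under two conditions:

* on $B_0(e)$, the word u equals v where $\pi=0$ and v′ where $\pi=1$;
* the block reads $(v,v',v',v_0,v_0,v)$.

These conditions fix at most $M+4$ letters. Hence a nonnegative quantity of unconditional mean $o(1)$, such as an error in Lemma 6(a,b), still has mean $o(1)$ on the regular outcomes after conditioning. Put

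$$\zeta=\sum_{m>m_0}\exp\Big(-\frac{\sqrt{m/2}}{16n}\Big).$$

We write ≈, ≲ and ≳ for relations whose absolute error, counted on regular outcomes only, has expectation $O(\zeta)+o(1)$ over J, h and π.

*Step 2: only K matters.* For $v\ne v'$ put $y(v,v')=(\mathbb E_{vv'}q_r^c)_{r\in K}$. We claim that

$$\mathbb E_{vv'}f\approx\lambda^{ab}\cdot y(v,v').\tag{4.3}$$

Call the term r of f *dead* at u in either of two cases:

* e is in the core of $\Gamma_r$, and some pair of that core is unsplit;
* e is outside the core, and at least a fraction $1/(4n)$ of its witness is unsplit.

Under $Q_r$ this has probability at most $(m_0+4)\delta$, by Markov's inequality. By Lemma 6(c), the dead terms have total mean $o(1)$. Under the conditioning, the core terms that are not dead are exactly those in K.

Suppose next that e has label $m>m_0$ in $\Gamma_r$, with a witness of ω pairs. When we average over π as well, the letters on $B(e)\setminus e$ are independent, and each is uniform on $\{v,v'\}$ or on V. The witness is a matching containing e or a star centred at an end of e. In both cases its other $\omega-1$ pairs are unsplit independently, each with probability at least $1/n$. By Chernoff's bound, the term fails to be dead with probability at most $\exp(-\omega/(16n))$.

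Sum over r and average over e. The probability that some term outside the cores is not dead is at most $\zeta R/\binom p2=O(\zeta)$. By Lemma 6(a), f is at most three times the diameter, apart from an excess of mean $o(1)$. This proves (4.3).

*Step 3: f is a reduced cost.* For given J and h, let $F'(v')$ be the mean of f′ conditioned only on e′ reading $(v',v_0)$. Let $F''(v)$ be the mean of f″ conditioned only on e″ reading $(v_0,v)$. We claim that

$$\mathbb E_{vv'}f'\approx F'(v'),\qquad\mathbb E_{vv'}f''\approx F''(v).$$

Fix e′ and its letters. Let Z be the union of $B_0(e)$ and the block, with e′ removed. By (3.2), it contains any given facility with probability $O(p^{-1/2})$. Apply Lemma 2 to $Y_{e'}$. On regular outcomes, prescribing the letters on Z loses a factor of at most $n^{M+2}$. Since f′ is a function of J, h and $Y_{e'}$ bounded by $(t+2)N$, the expected error is

$$O\big(n^{M+2}\,tN\cdot p^{-1/4}N^{9/2}\big)=o(1).$$

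The argument for e″ is the same.

Lemma 6(b) now gives

$$\mathbb E_{vv'}f\approx d(v,v')+d(v',v_0)+d(v_0,v)-F'(v')-F''(v).$$

For $v=v'$ the left-hand side is zero, so $F''(v)\approx2d(v,v_0)-F'(v)$. With $\varphi_{ab}(v)=F'(v)-d(v,v_0)$ we obtain

$$\mathbb E_{vv'}f\approx d(v,v')-\varphi_{ab}(v')+\varphi_{ab}(v).\tag{4.4}$$

*Step 4: the embedding.* Put $\psi(v_0)=0$ and $\psi(v)=\frac12(y(v,v_0)-y(v_0,v))$ for $v\ne v_0$. Let Φ be the matrix with rows $(a,b)$, $a\ne b$, columns v, and entries $\Phi_{ab}(v)=\lambda^{ab}\cdot\psi(v)$. Its rank is at most $|K|$. By (4.3) and (4.4),

$$\Phi_{ab}(v)\approx\varphi_{ab}(v)-\varphi_{ab}(v_0).$$

The left-hand side of (4.4) is nonnegative. For $(v,v')=(a,b)$ it is $\lesssim(1-1/\rho)d(a,b)$, by Lemma 6(a). Therefore

$$\Phi_{ab}(v')-\Phi_{ab}(v)\lesssim d(v,v'),\qquad\Phi_{ab}(b)-\Phi_{ab}(a)\gtrsim d(a,b)/\rho.\tag{4.5}$$

If a matrix satisfies (4.5) exactly, its columns embed V with distortion ρ in the maximum norm. Its rank is then at least $\dim_\rho$. The matrices of smaller rank form a closed set, and those with zero column $v_0$ that satisfy (4.5) within 1 form a bounded set. By compactness there is an $\varepsilon>0$, depending only on the network and ρ, such that errors at most ε still force rank at least $\dim_\rho$.

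Markov's inequality and (4.2) now give

$$R\Big/\binom p2\ \ge\ \dim_\rho\cdot\big(1-O(\zeta)-O(m_0^2/M)-o(1)\big).$$

Let first p, then M, and then $m_0$ tend to infinity. Q.E.D.

COROLLARY 1. *The lower limit in Theorem 2 is at least $\log_2L$ for $\rho=1$ on any tree with L tips. It is at least $\log L/\log(1+\rho)$ for any ρ on the unit star with L tips.*

PROOF. For the star, apply Lemma 1 to the images of the tips.

For the first claim, let ψ be an isometric embedding of the tree. For a tip a with neighbour a′, put $z_a=(\psi(a)-\psi(a'))/d(a,a')$. Let b be another tip. A functional of norm 1 with value $d(a,b)$ at $\psi(a)-\psi(b)$ has slope 1 along the whole path from b to a. So it equals 1 at $z_a$ and $-1$ at $z_b$. The L unit vectors $z_a$ thus have all mutual distances equal to 2, and Lemma 1 applies with $\theta=1$. Q.E.D.

## 5. A SMALL LINEAR PROGRAM

On a tree, an embedding in the maximum norm gives a formulation in return.

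THEOREM 3. *If a tree has an embedding ψ with distortion ρ in $\mathbb R^\kappa$ with the maximum norm, then $\mathrm{size}_\rho(p)\le np+\kappa p(p-1)$.*

PROOF. Consider the following program.

$$\begin{aligned}
\text{Minimize}\quad&\sum_{i,j}\alpha_{ij}\sum_{v\in V}d(v_i,v)\,y_{vj}+\sum_{j<k}\beta_{jk}z_{jk}\\
\text{subject to}\quad&y_{vj}\ge0,\qquad\sum_vy_{vj}=1,\qquad\xi_j=\sum_vy_{vj}\psi(v),\\
&-z_{jk}\le(\xi_j-\xi_k)_m\le z_{jk}\qquad(j<k,\ 1\le m\le\kappa).
\end{aligned}$$

A placement x gives a feasible solution of value $C(x)$: take $y_{vj}=1$ for $v=x_j$, and $z_{jk}=d(x_j,x_k)$.

Conversely, take any feasible solution. Choose points $x_1,\dots,x_p$ on the tree, one after another, such that

$$d(v_i,x_j)\le\rho\|\psi(v_i)-\xi_j\|\quad(1\le i\le n),\qquad d(x_k,x_j)\le\rho\|\xi_k-\xi_j\|\quad(k<j).$$

At each step these conditions describe balls, any two of which meet by the triangle inequality. Balls are subtrees, so they have a common point. By convexity, $\|\psi(v_i)-\xi_j\|\le\sum_vd(v_i,v)y_{vj}$. Hence the cost of these points, and with it OPT, is at most ρ times the value of the solution. Q.E.D.

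COROLLARY 2. *A tree with L tips has*

$$\mathrm{size}_1(p)\le np+p(p-1)\log_{3/2}L.$$

*The unit star with L tips has*

$$\mathrm{size}_\rho(p)\le np+p(p-1)\left\lceil\frac{\log(L+1)}{\log(1+\lfloor\rho\rfloor)}\right\rceil.$$

PROOF. For the star, send the centre to 0 and the tips to distinct nonzero points of the grid in $[-1,1]^\kappa$ with spacing $2/\lfloor\rho\rfloor$.

For a general tree we recall the construction of [10]. For any nonempty set A of vertices there are at most $\log_{3/2}|A|$ orientations of the tree such that every path between two vertices of A is directed in one of them. Indeed, let $|A|\ge2$ and let z be a 1-median of A. Each branch at z contains at most half of A. So the tree is the union of two subtrees meeting only in z, between which A can be divided into parts of size at most $2|A|/3$. Orient one subtree towards z and the other away from z. Treat the two parts by induction, and combine their orientations side by side.

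Take for A the set of tips. Each orientation defines a coordinate which increases along every arc by its length. Every path extends to a path between tips, so these coordinates give an isometric embedding. Q.E.D.

Theorems 1 and 2 and the two corollaries prove the results listed in Section 1. For exact programs on any fixed tree, the upper and lower bounds differ asymptotically by a factor less than 3.5. For $\rho\ge2$ we have proved the logarithmic lower bound only as $p\to\infty$ with the star fixed. We do not know whether it holds when p is polynomial in n.

The constraints in Theorem 3 involve the edge lengths, whereas those obtained from Kolen's formula do not. This difference cannot be avoided. If one polyhedron, with one point per placement, serves all edge lengths, then the span in (2.1) contains the indicator that a given edge separates $x_j$ from $x_k$, for every edge and every pair. These $(n-1)\binom p2$ functions are linearly independent, as we see by restricting to one edge at a time. Among formulations that are independent of the lengths, Kolen's therefore has the optimal order of size.
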